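# Lower bounds for method of regularization estimators with derivative data and rough design densities

Claude

*Autonomous unpublished manuscript*

A function in a Sobolev ball is estimated from noisy values of itself and its $p$th derivatives at random points of an interval or a $d$-dimensional torus. The loss is a Sobolev norm of order $p-a\ge 0$, where $0<a<d/2$, and the design density is bounded below and Hölder of order $\alpha$. The minimax rate does not depend on $\alpha$. We find the best rate of likelihood-weighted least squares with a quadratic penalty chosen independently of the design, and show that it is minimax if and only if $\alpha\ge a$. This covers all quadratic penalties in the continuous problem, and those of small leverage in the discrete problem. An example shows that the leverage condition cannot be dropped. When $\alpha<a$, a power of the sample size is also lost with every design-independent penalty, convex or not, whose estimator is bounded in mean square in the Sobolev norm of the model.

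*AMS subject classifications.* Primary 62G05; secondary 62C20, 41A25.

*Key words and phrases.* Method of regularization, derivative data, design density, lower bounds, smoothing splines.

## 0. Introduction

Suppose we observe

$$y_i=T\xi(t_i)+\varepsilon_i,\quad 1\le i\le n,\qquad Tx=(x,\;b^{1/2}D^px).\tag{0.1}$$

The domain $\Omega$ is either $[0,1]$, with $d=1$, or the torus $R^d/Z^d$. Here $p\ge1$, $D^px$ is the array of the $d^p$ partial derivatives of order $p$, and $b>0$ is fixed. The $t_i$ are independent with density $f$. The $\varepsilon_i$ are standard normal vectors in $R^k$, $k=1+d^p$, independent of each other and of the design.

Write $H^\beta$ for the Sobolev space $W_2^\beta(\Omega)$ and $\|\cdot\|_\beta$ for its norm. The function $\xi$ lies in $\Xi=\{\|\xi\|_m\le1\}$, where $m$ is an integer and $q=m-p>d/2$. A method of regularization (MOR) estimator minimizes

$$P(x)+n^{-1}\sum_{i=1}^n|y_i-Tx(t_i)|^2.\tag{0.2}$$

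The penalty $P$ includes the regularization parameter. It may depend on $n$, on the loss and on the smoothness classes. It may not depend on the data or, except where stated, on $f$.

Let $\mathcal F_0$ be the set of densities with $1/2\le f\le2$. For $\alpha>0$ let $\mathcal F_\alpha=\{f\in\mathcal F_0:\|f\|_{C^\alpha}\le2\}$. For integer $\alpha$, $C^\alpha$ means that the derivatives of order $\alpha-1$ are Lipschitz. Fix $\alpha>0$ and $0\le u<p$, and put

$$a=p-u,\qquad s=\min(\alpha,a,d/2),\qquad h_n=n^{-1/(2q+d)},$$

$$\mathcal R_\beta=\sup_{\xi\in\Xi,\ f\in\mathcal F_\alpha}E\|\hat\xi-\xi\|_\beta^2 .$$

Our subject is $\mathcal R_u$, the risk in a norm weaker than the one in which the data are fitted.

**EXAMPLE 0.1** (Smoothing splines with derivative data). With $\Omega=[0,1]$, (0.1) is a random design version of Example 0.4 of Cox [6]. He found that the spline can have mean squared $L_2$ error $O(n^{-1})$ while keeping its usual rates in the stronger norms. His analysis of the weak norms assumes $f\equiv1$ ([6], Theorem 3.4(d) and Proposition 3.5(b), (c)). We ask how far this assumption can be relaxed if any penalty is allowed. We shall see that some penalty gives $\mathcal R_0=O(n^{-1})$, together with the optimal orders of $\mathcal R_p$ and $\mathcal R_m$, if and only if $\alpha\ge1/2$.

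**EXAMPLE 0.2** (Gradient data). Let $p=1$, $d=m=3$ and $u=0$. The minimax mean squared $L_2$ error has order $n^{-6/7}$ for every $\alpha$. For $\alpha\le1$, the best order for kernel ridge regression, over all kernels and regularization parameters of small leverage, is $n^{-(4+2\alpha)/(5+2\alpha)}$. The densities responsible for the loss tend uniformly to $1$.

For $a<d/2$ define

$$r_n(s)=n^{-2(q+s)/(2q+2s+d-2a)}.\tag{0.3}$$

Then $r_n(a)=h_n^{2(q+a)}$ is the minimax rate, even over $\mathcal F_0$ (Propositions 1.2 and 3.2). If $\alpha<a$, then $r_n(s)$ exceeds it by a power of $n$. Our main results for $a<d/2$ are these.

1. In the continuous analog of (0.1), the best risk over all quadratic penalties has order $r_n(s)$. This remains true if the regularization parameter may depend on $f$ (Theorem 2.2).
2. The same order is best in the discrete problem among quadratic penalties whose leverage, defined in (3.1), is $o(n/\log n)$ (Theorem 3.3).
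3. Without the leverage condition, a quadratic penalty attains $r_n(a)$ in the discrete problem (Theorem 3.4). Thus for $\alpha<a$ the two problems have different optimal MOR rates.
4. If $\alpha<a$, every penalty for which $\mathcal R_m=O(1)$ loses a power of $n$. We obtain the exact order when $\alpha\ge2qa/(3q+a)$, or when $\mathcal R_p$ is required to have optimal order (Corollary 4.3).

The mechanism is as follows. A smooth functional of $\xi$ is estimated with small bias only if the penalty leaves its representer almost unsmoothed. The representer is taken in the inner product weighted by $f$, so it inherits the roughness of $1/f$. A penalty that does not know $f$ must spare all the possible representers, and then the variance is large.

Section 1 constructs the test functions, and Section 2 treats the continuous problem. Sections 3 and 4 treat the discrete problem with quadratic and arbitrary penalties, respectively.

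Rates with derivative data appear in [10], [7], [12] and [3]. The Sobolev norm analysis in [12] assumes that the operators involved can be diagonalized together, a condition that plays the part of $f\equiv1$. In the prediction norm and stronger norms, kernel ridge regression needs no smoothness of the design density [9], [13]. The lower bounds of [11] and [5] concern, respectively, saturation for a given kernel and least squares over a particular convex set.

Bias caused by a rough representer is familiar for particular estimators and priors [17], [4], [16]; see also [2] on simultaneous optimality and [1] on finite elements with rough coefficients. The difficulties of likelihood methods that ignore the design were identified in [19] and [18]. From that literature we take the idea of perturbing the density and the regression function with the same signs. We know of no earlier rate that is sharp over all quadratic penalties in this problem, and of no earlier lower bound of this kind for arbitrary penalties.

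## 1. Test functions and the minimax rate

The positive constants $c,C$ depend only on $\Omega,m,p,b,u,\alpha$, and $\approx$ denotes two-sided bounds with such constants. All assertions are for sufficiently large $n$. A quadratic form and its bilinear form share one symbol. Put

$$U_f(x)=\int|Tx|^2f,\qquad U(x)=\int|Tx|^2,\qquad U_n(x)=n^{-1}\sum_i|Tx(t_i)|^2.$$

There is an orthonormal basis $\{\psi_\nu:\nu\ge1\}$ of $L_2$ for which the Sobolev norms may be taken to be

$$\|x\|_\beta^2=\sum_\nu\nu^{2\beta/d}\langle x,\psi_\nu\rangle_{L_2}^2,\qquad0\le\beta\le m.\tag{1.1}$$

On the torus this is the Fourier basis. For the interval, use the proof of Proposition 2.5 in [6] and interpolation. For $f\in\mathcal F_0$ we have $U_f(x)\approx\|x\|_p^2$. The Gagliardo–Nirenberg inequality gives

$$\sup|Tx|^2\le Ch^{-d}\big(\|x\|_p^2+h^{2q}\|x\|_m^2\big),\qquad0<h\le1.\tag{1.2}$$

**LEMMA 1.1.** *There is a smooth function $e$, with $\|e\|_m\le1/2$ and $|U(e,x)|\le C\|x\|_0$, for which the following holds. For each sufficiently small $h$ there are $K\approx h^{-d}$ disjoint cubes and smooth functions $g_j,\phi_j$ supported in the $j$th cube. For $\omega\in\{-1,1\}^K$, the functions $g_\omega=\sum\omega_jg_j$ and $\phi_\omega=\sum\omega_j\phi_j$ satisfy:*

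(a) *$\int g_j=0$, $\sup|g_\omega|\le C$ and $\|g_\omega\|_{C^\alpha}\le Ch^{-\alpha}$.*

(b) *$U(\phi_j)=1/K$, $\sup|T\phi_\omega|\le C$ and $\|\phi_\omega\|_m\le Ch^{-q}$.*

(c) *$\int g_\omega\,Te\cdot Tx=U(\phi_\omega,x)$ for all $x\in H^p$.*

(d) *$\sum_jU(\phi_j,x)^2\le CK^{-1}h^{2(\beta-p)}\|x\|_\beta^2$ for $0\le\beta\le m$. In particular, $|U(\phi_\omega,x)|\le Ch^{-a}\|x\|_u$.*

**PROOF.** Let $\partial$ denote differentiation in the first coordinate $t^{(1)}$. Put $\Lambda=1+b(-\Delta)^p$ and $\Lambda_1=1+b(-\partial)^p$. For $\phi\in C_c^\infty((0,1)^d)$ we have $U(\phi,x)=\int x\Lambda\phi$, which also defines $U(\phi,x)$ for $x\in L_2$.

Choose $e\in C_c^\infty((0,1)^d)$ with $\|e\|_m\le1/2$ and $e=c_0\exp(t^{(1)})$ on $[1/4,3/4]^d$, where $c_0>0$. On this cube $Te\cdot Tx=e\,(x+b\,\partial^px)$. Place in it $K\approx h^{-d}$ disjoint cubes $o_j+(0,h)^d$. Let $\chi=\partial^m\chi_0$, where $0\ne\chi_0\in C_c^\infty((0,1)^d)$, and set

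$$\chi_j(t)=h^{2p+1}\chi\big((t-o_j)/h\big),$$

$$g_j=c_0^{-1}\partial\big[\exp(-t^{(1)})\Lambda\chi_j\big],\qquad\phi_j=(\partial-1)\Lambda_1\chi_j.$$

Then $g_je=(\partial-1)\Lambda\chi_j$, so

$$\int g_j\,Te\cdot Tx=\int x\,\Lambda_1(\partial-1)\Lambda\chi_j=\int x\Lambda\phi_j.$$

This is (c).

The derivatives of order $i$ of $g_j$ and $\phi_j$ are $O(h^{-i})$ and $O(h^{p-i})$, respectively. Also
$$U(\phi_j)=h^d\Big\{b^3\int|D^p\partial^{p+1}\chi|^2+O(h)\Big\},$$
with the same value for all $j$. After multiplying all $g_j$ and $\phi_j$ by one factor of order $1$, we have (a) and (b).

For $\beta=0$, (d) follows from disjointness of the supports and $\|\Lambda\phi_j\|_0^2\le Ch^{d-2p}$. Next, $\Lambda\phi_j=h^m\partial^m\Lambda\tilde\phi_j$, where $\tilde\phi_j$ is built from $\chi_0$ in place of $\chi$. Integration by parts gives (d) for $\beta=m$, and interpolation gives the remaining cases. □

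Fix a small $c_1\le1$. For $0\le\eta\le c_1h^\alpha$ put

$$f_\omega=1+\eta g_\omega,\qquad\rho=c_1h^q.$$

Then $f_\omega\in\mathcal F_\alpha$, $\sup|f_\omega-1|\le1/4$ and $\|\rho\phi_\omega\|_m\le1/2$. Moreover,

$$U_{f_\omega}(e,x)=U(e,x)+\eta\,U(\phi_\omega,x),\tag{1.3}$$

$$|U_{f_\omega}(x,z)-U(x,z)|\le C\eta\,U(x)^{1/2}U(z)^{1/2}.\tag{1.4}$$

**PROPOSITION 1.2.** *For every estimator and $0\le\beta\le m$, $\mathcal R_\beta\ge ch_n^{2(m-\beta)}$.*

**PROOF.** This is the standard hypercube argument. Take $f\equiv1$, $h=h_n$ and $\xi=\rho\phi_\omega$, so that $U(\phi_j,\xi)=\rho\omega_j/K$. Changing one sign gives Kullback–Leibler divergence $2n\rho^2/K\le C$. By Assouad's lemma ([21], Theorem 2.12), $E\sum_jU(\phi_j,\hat\xi-\xi)^2\ge c\rho^2/K$ for some $\omega$. Apply Lemma 1.1(d). □

## 2. Quadratic penalties in the continuous problem

A *quadratic penalty* is a nonnegative quadratic form $W$ on a subspace $\mathcal D\subseteq H^p$ that is complete under $W+U$. It is infinite outside $\mathcal D$. Sobolev seminorms, squared norms of reproducing kernel spaces imbedded in $H^p$, and linear sieves are all included.

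In the continuous problem, as in Example 1.1 of [6], one observes $T\xi$ plus white noise of covariance $n^{-1}I$ on $L_2(f\,dt;R^k)$. The mean of the MOR estimator is $S_f\xi$, where

$$(W+U_f)(S_f\xi,x)=U_f(\xi,x),\qquad x\in\mathcal D.$$

With $R_f=I-S_f$, its risk is

$$\mathcal C(W,\xi,f)=\|R_f\xi\|_u^2+n^{-1}\sum_\nu\|S_f\zeta_\nu\|_u^2,\tag{2.1}$$

where $\{\zeta_\nu\}$ is any $U_f$-orthonormal basis of $H^p$. Both $S_f$ and $R_f$ are positive contractions for $U_f$. The defining equation shows that

$$Q_f(\xi):=\min_x\{W(x)+U_f(\xi-x)\}=U_f(\xi,R_f\xi)\ge U_f(R_f\xi).\tag{2.2}$$

Put $v(h)=h^{2a-d}$, $1+\log(1/h)$ or $1$, according as $a<d/2$, $a=d/2$ or $a>d/2$.

**PROPOSITION 2.1.** *Let $W(x)=h^{2q}\|x\|_m^2$ with $0<h\le1$. For $\xi\in\Xi$ and $f\in\mathcal F_\alpha$,*

$$\|R_f\xi\|_u\le Ch^{q+s},\qquad\mathcal C(W,\xi,f)\le C\{h^{2(q+s)}+v(h)/n\}.$$

**PROOF.** We use the Aubin–Nitsche duality argument. Let $\ell$ be a linear functional with $|\ell(x)|\le\|x\|_u$, and let $z\in H^p$ solve $U_f(z,\cdot)=\ell$. By (2.2) and the Cauchy–Schwarz inequality,

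$$|\ell(R_f\xi)|\le Q_f(z)^{1/2}Q_f(\xi)^{1/2}\le h^qQ_f(z)^{1/2}.$$

Now $Q_f(z)^{1/2}$ is equivalent to the $K$-functional of $z$ for the pair $(H^p,H^m)$ at $h^q$, and $(H^p,H^m)_{s/q,\infty}=B_{2,\infty}^{p+s}$ [20]. It therefore suffices to bound $z$ in $B_{2,\infty}^{p+s}$.

On the torus, let $L_f:H^p\to H^{-p}$ be the isomorphism defined by $U_f$. The maps $\tau\mapsto L_{f(\cdot+\tau)}$ and $\tau\mapsto\ell(\cdot+\tau)\in H^{-p}$ have bounded $C^s$ norms, because $s\le\alpha$ and $s\le a$. The inverses of the operators are uniformly bounded. Hence

$$\tau\mapsto z(\cdot+\tau)=L_{f(\cdot+\tau)}^{-1}\ell(\cdot+\tau)$$

has bounded $C^s$ norm as a map into $H^p$. The characterization of Besov spaces by differences gives the bound.

On the interval, $s\le1/2$. Let $J$ denote integration from $0$. For $w\in L_2$,

$$b\Big|\int fz^{(p)}w\Big|=\Big|\ell(J^pw)-\int fzJ^pw\Big|\le C\|J^pw\|_{p-s}\le C\|w\|_{(H^s)^*}.$$

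The last inequality is elementary for $s=0$ and $s=1$, and follows in between by interpolation. Thus $fz^{(p)}$ is bounded in $H^s$. Since $1/f$ is bounded in $C^s$, the $L_2$ modulus of continuity of $z^{(p)}$ is $O(\tau^s)$, as required.

For the variance, $S_f$ is a contraction from $(H^p,U_f)$ to $(H^m,W+U_f)$. By (1.1), the imbedding of the latter space in $H^u$ has squared Hilbert–Schmidt norm of order

$$\sum_\nu\frac{\nu^{2u/d}}{\nu^{2p/d}+h^{2q}\nu^{2m/d}}\approx v(h).\tag{2.3}$$

This bounds the sum in (2.1). □

**THEOREM 2.2.** *Let $0<a<d/2$. With the first infimum taken over all quadratic penalties,*

$$\inf_W\ \sup_{f\in\mathcal F_\alpha}\ \inf_{\lambda>0}\ \sup_{\xi\in\Xi}\ \mathcal C(\lambda W,\xi,f)\approx r_n(s).$$

*The order is attained by a multiple of $\|\cdot\|_m^2$ that does not depend on $f$.*

**PROOF.** Choose $h$ so that

$$h^{2(q+s)}=h^{2a-d}/n=r_n(s),\tag{2.4}$$

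and let $\eta=c_1h^\alpha$. Proposition 2.1 gives the upper bound.

For the lower bound, suppose that each $f$ has a $\lambda_f$ with maximum risk at most $\gamma^2r_n(s)$. Let $S_f,R_f,Q_f$ refer to $\lambda_fW$. We claim that there is one density $f_*\in\mathcal F_\alpha$ such that

$$Q_{f_*}(\phi_\omega)\le C(\gamma+\eta^2)\quad\text{for all }\omega.\tag{2.5}$$

If $\alpha\ge a$, take $f_*\equiv1$. Lemma 1.1(d) gives
$$Q_{f_*}(\phi_\omega)\le Ch^{-a}\|R_{f_*}\phi_\omega\|_u\le Ch^{-a}\gamma h^{q+a}/\rho\le C\gamma.$$

If $\alpha<a$, let $f=f_\omega$ and $z_\omega=e-\eta\phi_\omega$. By (1.3) and (1.4),

$$|U_f(z_\omega,x)-U(e,x)|\le C\eta^2U(x)^{1/2}.$$

Take $x=R_fz_\omega$. Since $\rho\le\eta$, we have $\|z_\omega\|_m\le\eta/\rho$. Therefore $|U(e,x)|\le C\gamma h^{q+\alpha}\eta/\rho\le C\gamma\eta^2$, and (2.2) yields

$$Q_f(z_\omega)\le C\gamma\eta^2+C\eta^2Q_f(z_\omega)^{1/2}.$$

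Thus $Q_{f_\omega}(z_\omega)\le C(\gamma+\eta^2)\eta^2$. Let $f_*$ be one of the $f_\omega$ with the smallest $\lambda_f$. The minimum formula in (2.2) gives $Q_{f_*}\le4Q_{f_\omega}$ for every $\omega$. Since $2\eta\phi_\omega=z_{-\omega}-z_\omega$, (2.5) follows.

If $\gamma$ is small, (2.5) and (2.2) give $U(R_{f_*}\phi_\omega)\le1/4$. As $U(\phi_\omega)=1$, we have $U(\phi_\omega,S_{f_*}\phi_\omega)\ge1/2$. Hence $\|S_{f_*}\phi_\omega\|_u\ge ch^a$ by Lemma 1.1(d). Squaring and averaging over $\omega$ gives

$$\sum_j\|S_{f_*}\phi_j\|_u^2\ge ch^{2a}.$$

The $\phi_j$ are $U_{f_*}$-orthogonal, with $U_{f_*}(\phi_j)\le2/K$. The variance in (2.1) is therefore at least $cKh^{2a}/n\ge cr_n(s)$, with $c$ independent of $\gamma$ and $W$. This is a contradiction for small $\gamma$. □

## 3. Quadratic penalties in the discrete problem

Assume now that $\mathcal D$ consists of $p$ times continuously differentiable functions. Define the *leverage* of $W$ by

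$$\kappa(W)=\sup\{|Tx(t)|^2:t\in\Omega,\ W(x)+U(x)\le1\}.\tag{3.1}$$

By (1.2), the penalty $h^{2q}\|x\|_m^2$ has leverage $O(h^{-d})$. For it, the condition $\kappa(W)=o(n/\log n)$ holds whenever $nh^d/\log n\to\infty$.

We use the following known inequality.

**LEMMA 3.1.** *Let $\tilde T$ map a separable Hilbert space linearly into $C(\Omega;R^k)$, with $\sup|\tilde Tx|^2\le\kappa\|x\|^2$ and $\int|\tilde Tx|^2f\le C_0\|x\|^2$. For $0<\theta\le1$,*

$$\Pr\Big\{\sup_{\|x\|\le1}\Big|n^{-1}\sum_i|\tilde Tx(t_i)|^2-\int|\tilde Tx|^2f\Big|>\theta\Big\}\le4kn^2\exp(-cn\theta^2/\kappa),$$

*where $c$ depends only on $k$ and $C_0$.*

For $k=C_0=1$ this follows from Lemma 1 of Oliveira [15], whose bound does not involve the dimension and so passes to Hilbert space. The general case follows by scaling and by treating the $k$ coordinates separately.

Give $\mathcal Y_n=(R^k)^n$ the inner product $n^{-1}\sum y_i\cdot y_i'$, so that the noise has covariance $n^{-1}I$. Suppose $G_n=W+U_n$ is equivalent to $W+U$. Then the estimator is $\mathcal Ly$, where $\mathcal L:\mathcal Y_n\to(\mathcal D,G_n)$ is the adjoint of the sampling map $x\mapsto(Tx(t_i))_i$. In particular, $\mathcal L$ is a contraction. Given the design, the estimator has mean $S_n\xi$, defined by

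$$G_n(S_n\xi,x)=U_n(\xi,x),\qquad x\in\mathcal D.$$

Its conditional variance in a Hilbert norm is $n^{-1}$ times the corresponding squared Hilbert–Schmidt norm of $\mathcal L$.

Let $\Pi$ be the projection onto the span of $\{\psi_\nu:\nu\le h_n^{-d}\}$.

**PROPOSITION 3.2.** *Let $\hat\xi$ be the estimator with penalty $h^{2q}\|x\|_m^2$, where $n^{-1/(2q)}\le h\le1$.*

(a) *$\mathcal R_u\le C\{h^{2(q+s)}+v(h)/n\}$ and $\mathcal R_p+h^{2q}\mathcal R_m\le C(h^{2q}+h^{-d}/n)$.*

(b) *If $h=n^{-1/(2q)}$, then $\Pi\hat\xi$ has risks $O(v(h_n)/n)$, $O(h_n^{2q})$ and $O(1)$ in $H^u$, $H^p$ and $H^m$, uniformly over $\Xi$ and $\mathcal F_0$.*

**PROOF.** Put $G=W+U_f$. By (1.2) and Lemma 3.1, $G_n\ge G/2$ except with probability $O(n^{-3})$. Comparison with $x=0$ in (0.2) always gives $\|\hat\xi\|_m^2\le\sum|y_i|^2$. The exceptional designs thus contribute $O(n^{-2})$ to each risk, and we disregard them.

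(a) By (2.3), the conditional variance in $H^u$ is $O(v(h)/n)$. By (1.2), the sampling map has squared Hilbert–Schmidt norm $O(h^{-d})$, so the conditional variance in the norm of $G$ is $O(h^{-d}/n)$.

The conditional bias $\delta=\xi-S_n\xi$ satisfies $G_n(\delta,\cdot)=W(\xi,\cdot)$. Hence $G(\delta)\le2h^{2q}$, which proves the second bound. Furthermore,

$$G(\delta-R_f\xi,x)=(U_f-U_n)(\delta,x).$$

Take a $G$-orthonormal basis $\{x_\nu\}$ that is orthogonal in $H^u$. Then

$$\|\delta-R_f\xi\|_u^2\le2h^{2q}\sum_\nu\|x_\nu\|_u^2\sum_\mu(U_f-U_n)(x_\mu,x_\nu)^2.$$

The inner sum has expectation at most $n^{-1}\int\sum_\mu(Tx_\mu\cdot Tx_\nu)^2f\le Ch^{-d}/n$. By (2.3), the right side has expectation $O(h^{2q-d}v(h)/n)$. Since $2q>d$, Proposition 2.1 finishes the proof.

(b) Here $\|\delta\|_p^2\le C/n$ and $\|\delta\|_m\le C$, with no use of the smoothness of $f$. Also $\|\xi-\Pi\xi\|_\beta\le h_n^{m-\beta}$. The conditional variance of $\Pi\hat\xi$ in $H^\beta$ is at most $Cn^{-1}\sum_{\nu\le h_n^{-d}}\nu^{2(\beta-p)/d}$. Take $\beta=u,p,m$. □

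**THEOREM 3.3.** *Let $0<a<d/2$. For every sequence of quadratic penalties with $\kappa(W_n)=o(n/\log n)$, we have $\mathcal R_u\ge cr_n(s)$ for all large $n$. One such sequence has $\mathcal R_u\le Cr_n(s)$.*

**PROOF.** Take $h$ as in (2.4) and $\eta=c_1h^\alpha$. Since $h\ge n^{-1/(2q)}$, Proposition 3.2(a) proves the last assertion.

Suppose that $\mathcal R_u\le\gamma^2r_n(s)$ along a subsequence, with $\gamma\le1$. Write $W=W_n$, $G=W+U$ and $\kappa=1+\kappa(W)$. Let $S,R,Q$ be the objects of Section 2 for $f\equiv1$. Fix $\omega$, and write $\phi=\phi_\omega$, $g=g_\omega$ and $f_\tau=1+\tau\eta g$ for $0\le\tau\le1$. A superscript minus means that the last summand of $U_n$ has been deleted. All $o(1)$ terms below are uniform in $\omega$ and $\tau$.

*Step 1: Comparison with the continuous operators.* Let $\mathcal E$ be the event that

$$|(U_n-U)(x+\lambda_1e+\lambda_2\phi)|\le\theta\{G(x)+\lambda_1^2+\lambda_2^2\}$$

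for all $x\in\mathcal D$ and real $\lambda_1,\lambda_2$. Define $\mathcal E^-$ in the same way with $U_n^-$. Take

$$\theta=C\{(\kappa\log n/n)^{1/2}+\eta\}=o(1).$$

By Lemma 3.1 on $\mathcal D\oplus R^2$ and (1.4), each event fails with probability at most $n^{-2}$ under every $f_\tau$. Here we use that deleting one summand changes the form by $O(\kappa/n)$.

For $w\in\{e,\phi\}$ we have $G_n(S_nw-Sw,x)=(U_n-U)(w-Sw,x)$. Hence

$$G(S_nw-Sw)\le C\theta^2\quad\text{on }\mathcal E,\tag{3.2}$$

and the same holds for $S_n^-$ on $\mathcal E^-$. Conditioning on the design in the assumed risk bound gives

$$E\big[1_{\mathcal E}\|\xi-S_n\xi\|_u^2\big]\le\gamma^2r_n(s),\qquad\xi\in\Xi.\tag{3.3}$$

From (3.2), (3.3) and $|U(e,x)|\le C\|x\|_0$ we obtain

$$U(Re)\le Q(e)=U(e,e-Se)=o(1).\tag{3.4}$$

*Step 2: $Q(\phi)\le C\gamma+o(1)$.* If $\alpha\ge a$, this follows from (3.2), Lemma 1.1(d) and (3.3) with $\xi=\rho\phi$.

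Let $\alpha<a$. Put

$$\Psi=1_{\mathcal E}\,U(e,S_n\phi),\qquad\Psi^-=1_{\mathcal E^-}\,U(e,S_n^-\phi),\qquad\mu(\tau)=E_{f_\tau}\Psi.$$

Both $\Psi$ and $\Psi^-$ are bounded by a constant, and neither depends on $\tau$. By (3.3),

$$|\mu(\tau)-U(e,\phi)|\le C\gamma\eta+Cn^{-2}.\tag{3.5}$$

Since $\Psi$ is symmetric in the design points, $\Psi^-$ does not involve $t_n$, and $\int g=0$,

$$\mu'(\tau)=\eta\,E_{f_\tau}\big[n(\Psi-\Psi^-)\,g(t_n)/f_\tau(t_n)\big].\tag{3.6}$$

On $\mathcal E$ and $\mathcal E^-$, respectively, define $z,z^-\in\mathcal D$ by $G_n(z,\cdot)=U(e,\cdot)$ and $G_n^-(z^-,\cdot)=U(e,\cdot)$. As in (3.2), $G(z^--Se)\le C\theta^2$ on $\mathcal E^-$. On $\mathcal E\cap\mathcal E^-$, subtracting the defining equations gives

$$n(\Psi-\Psi^-)=T(\phi-S_n^-\phi)(t_n)\cdot Tz(t_n),$$

$$G_n(z-z^-,x)=-n^{-1}Tz^-(t_n)\cdot Tx(t_n).$$

The second identity implies $|T(z-z^-)(t_n)|\le2\kappa n^{-1}|Tz^-(t_n)|$. Replacing $z$ by $z^-$ in the first therefore changes the expectation in (3.6) by $O(\kappa/n)$.

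The complement of $\mathcal E\cap\mathcal E^-$ contributes $O(n^{-1})$ to that expectation. On $\mathcal E^-$, the product with $z^-$ is bounded by $C\kappa$, so its indicator may be changed to $1_{\mathcal E^-}$ at a cost of $O(\kappa n^{-2})$. Integrating out $t_n$, we find

$$\begin{aligned}\mu'(\tau)/\eta&=E_{f_\tau}\Big[1_{\mathcal E^-}\int g\,T(\phi-S_n^-\phi)\cdot Tz^-\Big]+o(1)\\&=\int g\,TR\phi\cdot TSe+o(1)\\&=\int g\,TR\phi\cdot Te+o(1)=Q(\phi)+o(1).\end{aligned}$$

The last line uses (3.4) and Lemma 1.1(c). Integrate over $\tau$ and compare with (3.5). Since $n^{-2}/\eta\to0$, this proves Step 2.

*Step 3: The variance.* Let $f\equiv1$ and let $\gamma$ be small. By Step 2 and (3.2), $U(\phi_\omega,S_n\phi_\omega)\ge1/2$ on $\mathcal E$, so $\|S_n\phi_\omega\|_u\ge ch^a$ there.

Let $\mathcal E_0$ be the event that $G_n\ge G/2$ and $U_n(\phi_j)\le2/K$ for all $j$. It does not depend on $\omega$. Its probability tends to $1$, by Step 1 and Lemma 3.1 on the span of the $\phi_j$, since $K=O(n^{d/(2q)})$. Averaging over $\omega$ gives

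$$E\Big[1_{\mathcal E_0}\sum_j\|S_n\phi_j\|_u^2\Big]\ge ch^{2a}.$$

The sampled vectors $(T\phi_j(t_i))_i$ are orthogonal in $\mathcal Y_n$. On $\mathcal E_0$ their squared lengths are at most $2/K$, and $\mathcal L$ maps them to the $S_n\phi_j$. Thus the expected conditional variance is at least $cKh^{2a}/n\ge cr_n(s)$. This is a contradiction for small $\gamma$. □

The next example shows that the leverage condition cannot be omitted. It builds the truncation of Proposition 3.2(b) into the penalty, by means of functions that are uniformly tiny but have prescribed $p$th derivatives outside a set that the design misses.

**THEOREM 3.4.** *Let $0<a<d/2$. There are quadratic penalties $W_n$, independent of $f$, whose estimators in the discrete problem satisfy*

$$\sup_{\xi\in\Xi,\ f\in\mathcal F_0}E\|\hat\xi-\xi\|_u^2\le Cr_n(a).$$

**PROOF.** Choose $\zeta\in C_c^\infty((0,1)^d)$ equal to $1$ on an open set of measure at least $1-n^{-4}$. Partition $\Omega$ into cubes $o+[0,1/N]^d$. For $w\in H^m$, let $w_o$ be its Taylor polynomial of degree $p-1$ at $o$, and put

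$$\Theta w(t)=\sum_o\zeta(N(t-o))\,(w-w_o)(t).$$

This is a bounded operator on $H^m$. We have $D^p\Theta w=D^pw$ outside a set $Z$ of measure at most $n^{-4}$, which does not depend on $w$. For $0\le i\le p$, Taylor's theorem gives $\sup|D^i\Theta w|\le C_\zeta N^{i-p}\|w\|_m$. Since $u<p$, interpolation allows us to choose $N$ so large that

$$\sup|\Theta w|+\|\Theta w\|_u\le n^{-1}\|w\|_m.\tag{3.7}$$

Define

$$A=\Pi+\Theta(I-\Pi),\qquad W_n(x)=n^{-1}\min\{\|z\|_m^2:Az=x\}.$$

This is a quadratic penalty with domain $A(H^m)$. Its estimator is $A\hat z$, where $\hat z$ minimizes $\|z\|_m^2+\sum|y_i-TAz(t_i)|^2$.

We always have $\|\hat z\|_m^2\le\sum|y_i|^2$. By (3.7), $E\|A\hat z-\Pi\hat z\|_u^2=O(n^{-1})$, so it suffices to bound the risk of $\Pi\hat z$. As before, design events of probability $O(n^{-3})$ can be disregarded.

We may thus assume that no $t_i$ lies in $Z$. Then $TAz(t_i)=\tilde Tz(t_i)$, where $\tilde Tz=(Az,b^{1/2}D^pz)$. Because $\|z-Az\|_0\le h_n^p\|z\|_p+n^{-1}\|z\|_m$,

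$$\tilde G(z):=n^{-1}\|z\|_m^2+\int|\tilde Tz|^2f\approx n^{-1}\|z\|_m^2+\|z\|_p^2.$$

Applying (1.2) to $z$ and $\Pi z$, and using (3.7), gives $\sup|\tilde Tz|^2\le Cn^{d/(2q)}\tilde G(z)$. By Lemma 3.1 we may also assume that the empirical form satisfies $\tilde G_n\ge\tilde G/2$.

The observations are $y_i=\tilde T\xi(t_i)+((\xi-A\xi)(t_i),0)+\varepsilon_i$. By the normal equations and the Cauchy–Schwarz inequality, the conditional mean $\bar z$ of $\hat z$ satisfies

$$\tilde G_n(\bar z-\xi)\le n^{-1}+n^{-1}\sum_i(\xi-A\xi)(t_i)^2.$$

The right side has expectation $O(n^{-1}+h_n^{2m})$, and it bounds $c\|\Pi(\bar z-\xi)\|_u^2$. The conditional variance of $\Pi\hat z$ in $H^u$ is at most

$$Cn^{-1}\sum_{\nu\le h_n^{-d}}\nu^{-2a/d}\le Ch_n^{2a-d}/n.$$

Finally, $\|\xi-\Pi\xi\|_u^2\le h_n^{2(q+a)}$. Each of these terms is $O(r_n(a))$. □

Cox [6] observed that an estimator can be good in the continuous problem and inconsistent in the discrete one. Theorems 2.2 and 3.4 give a difference in the opposite direction, which remains after optimizing over all quadratic penalties.

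## 4. Arbitrary penalties

Let $P:H^m\to[0,\infty]$ be any function that is not identically infinite. Let $\hat\xi$ be a measurable $H^m$-valued function of the data that minimizes (0.2) for every data set.

**ASSUMPTION 4.1.** $\mathcal R_m\le L$ and $\mathcal R_p\le\Gamma$, where $L$ is fixed and $\Gamma=\Gamma_n\ge h_n^{2q}$.

The first condition holds, for instance, whenever $P$ is infinite outside a fixed ball of $H^m$. Constants in this section may depend on $L$, but not on $P$ or $\Gamma$. Put

$$\delta=\xi-\hat\xi,\qquad B(\xi,f)=E\delta,\qquad B_*=\sup_{\xi\in\Xi,\ f\in\mathcal F_\alpha}|U(e,B(\xi,f))|.$$

Thus $B_*$ is the maximum bias for one fixed smooth functional, and $B_*^2\le C\mathcal R_u$.

**THEOREM 4.2.** *Under Assumption 4.1,*

$$B_*+\Gamma\ge c\,h_n^q\min\big(h_n^\alpha,\ h_n^{2q}/\Gamma\big).$$

**PROOF.** We study the expected minimum of the objective as a function of $\xi$ and $f$. Put

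$$V=\tfrac12\min_x\Big\{P(x)+n^{-1}\sum_i\big(|y_i-Tx(t_i)|^2-|\varepsilon_i|^2\big)\Big\},\qquad M(\xi,f)=EV.$$

The variable $V$ is an infimum of continuous functions, hence measurable. It is integrable because $P\ge0$ and $P$ is finite somewhere.

*Step 1: An empirical bound.* For a square integrable $R^k$-valued function $w(t,\varepsilon)$, define the random linear functional

$$Z_w(x)=n^{-1}\sum_iw(t_i,\varepsilon_i)\cdot Tx(t_i)-E\,[w(t_1,\varepsilon_1)\cdot Tx(t_1)].$$

Give $H^m$ the squared norm $G(x)=\|x\|_p^2+h_n^{2q}\|x\|_m^2$. By independence and (1.2), the dual norm of $Z_w$ has second moment at most $Cn^{-1}h_n^{-d}E|w|^2=Ch_n^{2q}E|w|^2$. Since $EG(\delta)\le C\Gamma$,

$$E|Z_w(\delta)|\le C\Gamma\,(E|w|^2)^{1/2}.\tag{4.1}$$

*Step 2: Variation of $\xi$.* We use an envelope argument (cf. [14]). Suppose $\xi_\tau=\xi+\tau z\in\Xi$ for $0\le\tau\le1$, and hold the $t_i$ and $\varepsilon_i$ fixed. Then $V(\tau)-\tau^2U_n(z)/2$ is a minimum of affine functions of $\tau$. It is therefore concave, and each minimizer supplies a supergradient. Consequently

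$$V(1)-V(0)=\int_0^1\Big\{U_n(z,\delta_\tau)+n^{-1}\sum_i\varepsilon_i\cdot Tz(t_i)\Big\}d\tau.$$

Taking expectations and using (4.1) with $w=Tz$ gives

$$M(\xi+z,f)-M(\xi,f)=\int_0^1U_f(z,B(\xi_\tau,f))\,d\tau+O(\Gamma\sup|Tz|).\tag{4.2}$$

*Step 3: Variation of $f$.* Let $f,f'\in\mathcal F_\alpha$ with $\gamma=\sup|f-f'|\le1/4$. Put $\pi=(f-f'+\gamma)/f$, so that $0\le\pi\le4\gamma$ and $\int\pi f=\gamma$.

Start with a sample from $f$. Independently for each $i$, with probability $\pi(t_i)$, replace the $i$th observation by a fresh one whose design point is uniform. Since $f(1-\pi)+\gamma=f'$, the result is a sample from $f'$.

Use the estimator from the original sample as a competitor in the new objective. Each observation contributes $(2\varepsilon\cdot T\delta(t)+|T\delta(t)|^2)/(2n)$. Dropping the nonpositive terms $-|T\delta(t_i)|^2$ from the deleted observations, we obtain

$$M(\xi,f')-M(\xi,f)\le2\gamma\,EU(\delta)-EZ_w(\delta),\qquad w(t,\varepsilon)=\pi(t)\varepsilon.$$

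By (4.1) and symmetry,

$$|M(\xi,f')-M(\xi,f)|\le C\Gamma\sup|f-f'|.\tag{4.3}$$

*Step 4: Two relations for the bias.* Take $h=c_2h_n$ and $\eta=c_3\min(h^\alpha,\rho^2/\Gamma)$, with $c_2\le1$ and $c_3\le c_1$ to be chosen. Consider

$$\xi=\tau_1e+\tau_2\rho\phi_\omega\in\Xi,\qquad(\tau_1,\tau_2)\in[0,1]^2.$$

Let $B_\omega$ and $B_\omega^0$ be the averages over this square of $B(\xi,f_\omega)$ and $B(\xi,1)$.

Apply (4.2) with $z=e$ at both densities, subtract, use (4.3) and average over $\tau_2$. This gives $U_{f_\omega}(e,B_\omega)-U(e,B_\omega^0)=O(\Gamma)$. By (1.3),

$$\eta\,|U(\phi_\omega,B_\omega)|\le2B_*+C\Gamma.\tag{4.4}$$

The same operation with $z=\rho\phi_\omega$, averaged over $\tau_1$, gives

$$U_{f_\omega}(\phi_\omega,B_\omega)-U(\phi_\omega,B_\omega^0)=O(\Gamma+\eta\Gamma/\rho).$$

By (1.4), replacing $U_{f_\omega}$ by $U$ costs $O(\eta\Gamma^{1/2})$. Since $\rho^2\le\Gamma$, we have $\eta\Gamma^{1/2}\le\eta\Gamma/\rho\le c_3\rho$. Thus, for small $c_3$,

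$$|U(\phi_\omega,B_\omega)-U(\phi_\omega,B_\omega^0)|\le\rho/8+C\Gamma.\tag{4.5}$$

*Step 5: The bias under the uniform design.* Fix $\tau_1,\tau_2$, let $f\equiv1$ and put $X_j=U(\phi_j,\hat\xi-\tau_1e)$. Then

$$U(\phi_\omega,B(\xi,1))=\tau_2\rho-\sum_j\omega_jE_\omega X_j.$$

Lemma 1.1(d) with $\beta=m$ gives $\sum_jE_\omega X_j^2\le Ch^{2q}/K$. Changing $\omega_j$ gives Kullback–Leibler divergence at most $D=2n\rho^2/K$. For two laws with divergence at most $D$,

$$|EX-E'X|^2\le2D\,(EX^2+E'X^2).$$

This follows from the Cauchy–Schwarz inequality, since the divergence dominates the squared Hellinger distance; see [8] for such inequalities. Pairing sign vectors that differ in one coordinate, we find

$$\Big|2^{-K}\sum_\omega\sum_j\omega_jE_\omega X_j\Big|\le(DK)^{1/2}(Ch^{2q}/K)^{1/2}\le C\rho\,(nh^{2q+d})^{1/2}.$$

For small $c_2$ this is at most $\rho/8$. Averaging over the square shows that $U(\phi_\omega,B_\omega^0)\ge3\rho/8$ for some $\omega$. For this $\omega$, (4.4) and (4.5) give $\eta\rho/4\le2B_*+C\Gamma$, which is the assertion. □

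**COROLLARY 4.3.** *Let $\alpha<\min(a,d/2)$, and consider any sequence of penalties for which $\mathcal R_m=O(1)$.*

(a) *If $\mathcal R_p=O(h_n^{2q})$, then $\liminf h_n^{-2(q+\alpha)}\mathcal R_u>0$.*

(b) *If $a<d/2$, then, with no condition on $\mathcal R_p$,*

$$\mathcal R_u\ge c\,h_n^{2(q+\max(\alpha,\alpha_0))},\qquad\alpha_0=\frac{2qa}{3q+a}<\frac{2a}3.$$

*The penalty $h_n^{2q}\|x\|_m^2$ attains the order in (a), and also the order in (b) when $\alpha\ge\alpha_0$.*

**PROOF.** For (a), take $\Gamma$ to be a constant multiple of $h_n^{2q}$ in Theorem 4.2. Since $\alpha<q$, we have $\Gamma=o(h_n^{q+\alpha})$.

For (b), write $r^2=\mathcal R_u$. By (1.1) and Hölder's inequality,
$$\mathcal R_p\le\mathcal R_u^{q/(q+a)}\mathcal R_m^{a/(q+a)}.$$
We may therefore take $\Gamma=Cr^{2q/(q+a)}$, which is at least $h_n^{2q}$ for large $C$ by Proposition 1.2. Since $r=O(1)$ and $a<q$, we have $B_*+\Gamma\le Cr$. Theorem 4.2 now gives

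$$r\ge c\min\big(h_n^{q+\alpha},\ h_n^{3q}r^{-2q/(q+a)}\big),$$

and (b) follows on solving for $r$. Attainment follows from Proposition 3.2(a) with $h=h_n$. □

Part (a) applies to least squares over $\Xi$, which is the maximum likelihood estimator. For this estimator $\|\delta\|_m\le2$ and $U_n(\delta)\le2|Z_w(\delta)|$ with $w=\varepsilon$. Lemma 3.1 and the dual norm bound in Step 1 then give $\mathcal R_p=O(h_n^{2q})$. So maximum likelihood loses a power of $n$ in $H^u$ whenever $\alpha<\min(a,d/2)$.

We return to Example 0.1, where $d=1$ and $u=0$. If $\alpha\ge1/2$, Proposition 3.2(a) gives $\mathcal R_0=O(n^{-1})$, $\mathcal R_p=O(h_n^{2q})$ and $\mathcal R_m=O(1)$ for a single smoothing spline. If $\alpha<1/2$, the smallest $\mathcal R_0$ compatible with the last two properties has order $n^{-(2q+2\alpha)/(2q+1)}$, whatever the penalty. The truncated spline of Proposition 3.2(b) has all three properties with no smoothness of $f$.

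We have not determined the exact order in Corollary 4.3(b) when $\alpha<\alpha_0$. Our lower bounds also do not cover penalties selected from the data, or objectives that reweight the observations.
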